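# A two-thirds law for stable retrieval in symmetric oscillator networks with random native frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately $N$ sinusoidally coupled phase oscillators can recall extensively many random binary patterns when the Hebb rule is replaced by the best possible rule. The real coupling matrix has norm at most one and is chosen before the native frequencies. These are independent, have a small standard deviation $\sigma$, and are bounded by a fixed multiple of $\sigma$. For every symmetric matrix we prove that, with high probability and for all but an arbitrarily small fraction of the patterns, every stable stationary state has retrieval error $1-m\ge c\sigma^{2/3}$. Partially synchronized states are included, with desynchronized neurons discarded or replaced by time averages. The exponent is sharp at every loading rate below $1/2$. An explicit rule attains it for times of order $\sigma^{-2}$, and in fully locked states when $\sigma\le cN^{-3/4}$. Symmetry is the obstruction: at small loading rates and for $\sigma\le c/\sqrt{\log N}$, a nonsymmetric rule has error of order $\sigma^2$.

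## I. Introduction

An associative memory based on temporal coding holds a pattern in the relative phases of its neurons. Differences between native frequencies pull these phases apart, and the couplings must resist them. A single oscillator in a field of order one is displaced by an angle proportional to its detuning. One would therefore hope that a frequency spread $\sigma$ costs only $O(\sigma^2)$ in the overlap $m$.

Yamana, Shiino and Yoshioka [1] studied sinusoidally coupled oscillators with distributed frequencies, storing binary patterns by the Hebb rule. Their signal-to-noise analysis, which discards desynchronized neurons, predicts that retrieval survives the frequency spread. The performance is modest: even for identical frequencies they obtain a capacity of $0.0395$ patterns per neuron, with $m=0.68$ at capacity. A similar value was found by Aonishi [2] and is still the one quoted for this model [3]. Related theories treat continuous phase patterns [4,5].

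Later work has concentrated on identical frequencies. Exact binary patterns are typically unstable under the Hebb rule once there are more than two [2,6]. Adding a second harmonic to the coupling restores exact recall of order $N/\log N$ patterns [6]. Hölzel and Krischer [7] showed that orthogonal Hebbian memories lie on a degenerate attractor, along which frequency errors cause switching. For general symmetric couplings, Burer, Monteiro and Zhang [8] showed that a binary state can be a local energy minimum only if it has the lowest energy among binary states. These two results are the closest antecedents of our lower bound, but neither says how near to the patterns a well-designed network can place its stable states. Projection rules [9] have been carried over to oscillators [10] and recently tested numerically [11]. Exponentially many stable states occur on special graphs [12], although they are not prescribed random patterns.

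In the present paper we determine the best error exponent over all symmetric learning rules that do not know the individual frequencies. We show that storing extensively many patterns with error $1-m$ forces extensively many relaxation rates to be $O(1-m)$. Random frequencies then displace the phases by about $\sigma/(1-m)$, and this cannot exceed their actual displacement $\sqrt{1-m}$. Theorem 1 makes the resulting bound $1-m\ge c\sigma^{2/3}$ rigorous, and Theorem 2 attains it below loading rate $1/2$. Theorems 3 and 4 show what is gained by giving up symmetry.

## II. Analysis of the model

We consider the phase equations of [1],

$$\dot\phi_i=\omega_i-\sum_jJ_{ij}\sin(\phi_i-\phi_j),\qquad i=1,\dots,N,\tag{1}$$

with an arbitrary real matrix satisfying $\|J\|\le1$. This normalization fixes the unit of frequency, and the Hebb matrix satisfies it up to a constant factor.

The patterns $\xi^1,\dots,\xi^p\in\{\pm1\}^N$ are the columns of a matrix $\Xi$. Random patterns have independent uniform entries. For $p\le\alpha N$ they satisfy $\|\Xi\|^2\le\kappa(\alpha)N$ except with exponentially small probability [13].

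The frequencies are independent and identically distributed, with

$$\mathbb E\,\omega_i=0,\qquad \mathbb E\,\omega_i^2=\sigma^2,\qquad|\omega_i|\le M\sigma .$$

The three-point distribution of [1], with central weight $C_0$, has $M=(1-C_0)^{-1/2}$.

Products of vectors are componentwise, and $D_v$ is the diagonal matrix with diagonal $v$. Norms without a subscript are Euclidean or operator norms. Throughout, $N$ is large. Positive constants $c,C,\sigma_0$ depend only on the parameters declared fixed, never on $N$ or $\sigma$.

A *state* consists of a set $G$ of synchronized neurons and outputs $x_i$, with $x_i=e^{i\phi_i}$ on $G$ and $|x_i|\le1$ elsewhere. Put

$$h=Jx,\qquad\Lambda_i=\operatorname{Re}(\bar x_ih_i).$$

Outside $G$ we require only $\Lambda_i\ge-1$. Both the prescription $x_i=0$ of [1] and the time average of a neuron drifting in the constant field $h_i$ (compare [4,5]) give $\Lambda_i=0$.

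The state is *stationary* if, for some common frequency $\Omega$,

$$\omega_i-\Omega+\operatorname{Im}(\bar x_ih_i)=0\qquad(i\in G).\tag{2}$$

It is *fully locked* if, in addition, $G$ contains all neurons. The Jacobian of the synchronized part is $-H$, where

$$H_{ij}=\Lambda_i\delta_{ij}-J_{ij}\operatorname{Re}(\bar x_ix_j)\qquad(i,j\in G).$$

We define the overlap with a pattern $\xi$ and, for symmetric $J$, the instability by

$$m=\frac1N\Big|\sum_{i\in G}\xi_ix_i\Big|,\qquad u=\frac1N\operatorname{tr}H_- .$$

Here $H_-\succeq0$ is the negative part of $H$. Thus $Nu$ is the sum of the positive growth rates, and stable states have $u=0$. Along a solution of (1) we evaluate $m$ and $u$ with all neurons in $G$.

### A. A lower bound for all symmetric couplings

**Theorem 1.** *Fix $\beta,\kappa,M>0$ and let $0<\sigma\le\sigma_0$. Let patterns with $\|\Xi\|^2\le\kappa N$ and a symmetric $J$ with $\|J\|\le1$ be given before the frequencies are drawn. With probability at least $1-e^{-cN}$, the following hold for all but at most $\beta N$ patterns.*

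*(a) Every stationary state has $1-m+u\ge c\sigma^{2/3}$. In particular, every stable one has $1-m\ge c\sigma^{2/3}$.*

*(b) Every solution of (1) has $\limsup_{t\to\infty}(1-m+u)\ge c\sigma^{2/3}$.*

Consider a state with $1-m\le\delta$. Rotate it so that $\sum_G\xi_ix_i\ge0$, and write $\xi x=1-a+is$ with real vectors $a,s$. Then $0\le a_i\le2$, $a_i^2+s_i^2\le2a_i$ and $\sum_Ga_i+|G^c|=(1-m)N$. Hence

$$|G^c|\le\delta N,\qquad\|a\|_1\le2\delta N,\qquad\|x-\xi\|^2=\|a\|^2+\|s\|^2\le4\delta N.\tag{3}$$

The first step is deterministic and does not involve the frequencies. Set $\gamma=\beta/(4\kappa)$.

**Lemma 1.** *Let $\delta>0$ be sufficiently small. Suppose that at least $\beta N$ patterns each have a state with $1-m+u\le\delta$. Then for one of these states,*

$$\|Hw\|\le C_1\delta\|w\|\quad\text{on a subspace of dimension at least }\gamma N.\tag{4}$$

*Proof.* Denote the states by $x^\nu$, and the average over the patterns concerned by $\langle\cdot\rangle_\nu$. For every vector $w$,

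$$\langle|w\cdot\xi^\nu|^2\rangle_\nu\le(\kappa/\beta)\|w\|^2.\tag{5}$$

For the state $x^\mu$, put $d_i=\max(0,-2-\Lambda_i)$ on $G$. If $d_i>0$, then $(H_-)_{ii}\ge-H_{ii}\ge d_i+1$. So both $\sum_i d_i$ and the size of the support of $d$ are at most $\delta N$.

Let $K^\mu$ be $D_\xi(H+D_d)D_\xi$, extended by zero outside $G$. Let $(a',s')$ equal $(a,s)$ on $G$ and $(1,0)$ elsewhere. Then

$$K^\mu=D_{(\Lambda+d)1_G}-D_{1-a'}JD_{1-a'}-D_{s'}JD_{s'},$$

and

$$K^\mu\succeq-3,\qquad\operatorname{tr}K^\mu_-\le\delta N,\qquad\|a'\|_1\le\delta N,\qquad\|a'\|^2+\|s'\|^2\le2\delta N.$$

We test $K^\mu$ on the other memories $x^\nu$. We have $\Lambda^\mu+d\ge-2$ on $G$ and $\Lambda^\mu\ge-1$ outside it, and $|x_i^\nu|=1$ except at $\delta N$ sites at most. The diagonal term therefore contributes at most $\sum_i\Lambda_i^\mu+4\delta N$. Expanding the other two terms gives

$$(x^\nu)^*K^\mu x^\nu\le\sum_i\Lambda_i^\mu-\sum_i\Lambda_i^\nu+2\sum_ia_i'\Lambda_i^\nu+6\delta N.\tag{6}$$

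The first two sums cancel on averaging over both $\mu$ and $\nu$. For the third, use

$$|\Lambda_i^\nu|\le|(J\xi^\nu)_i|+|(J(x^\nu-\xi^\nu))_i|.$$

Applying (5) to the rows of $J$ and using (3), we get

$$\Big\langle\sum_ia_i'|\Lambda_i^\nu|\Big\rangle_\nu\le\sqrt{\kappa/\beta}\,\|a'\|_1+2\sqrt{\delta N}\,\|a'\|\le C\delta N.$$

Thus some $K=K^\mu$ satisfies $\langle(x^\nu)^*Kx^\nu\rangle_\nu\le C\delta N$. Also, by (3) and (5),

$$\langle(x^\nu)^*K_-x^\nu\rangle_\nu\le2(\kappa/\beta)\operatorname{tr}K_-+24\delta N.$$

Since $|K|=K+2K_-$, we obtain $\langle(x^\nu)^*|K|x^\nu\rangle_\nu\le C_1\delta N/8$ for a suitable $C_1$.

Let $\Pi$ be the spectral projector of $|K|$ for $[0,C_1\delta]$. Then $\langle\|(1-\Pi)x^\nu\|^2\rangle_\nu\le N/8$, so

$$N=\langle\|\xi^\nu\|^2\rangle_\nu\le(\kappa/\beta)\operatorname{rank}\Pi+N/4+8\delta N.$$

For small $\delta$ this gives $\operatorname{rank}\Pi\ge2\gamma N$. Requiring a vector in the range of $\Pi$ to vanish on $G^c$ and on the support of $d$ costs at most $2\delta N\le\gamma N$ dimensions. Multiplying these vectors by $\xi^\mu$ proves (4). ∎

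The soft subspace in (4) depends on the state, and hence on the frequencies. It might therefore arrange to be orthogonal to them. We exclude this by reducing to a small family of subspaces that are fixed in advance.

**Lemma 2.** *Fix one pattern, and let $\delta=c_1\sigma^{2/3}$ with $\sigma\le1$ and $c_1$ sufficiently small. With probability at least $1-e^{-cN}$, no state has all three of the following properties: $1-m\le\delta$; property (4); and, for some $\Omega$, a left side of (2) with squared norm at most $\delta^3N$.*

*Proof.* Replacing $J$ by $D_\xi JD_\xi$ and $x$ by $\xi x$, we may take $\xi=\mathbf1$. Let $R\ge4$ be a large constant, to be chosen before $c_1$, and assume $\delta\le1/R$. Given a state with the three properties, set

$$q=R\delta,\qquad n_i=\lfloor a_i/q\rfloor,\qquad S=G^c\cup\{i:n_i>0\},\qquad T=S^c.$$

By (3), $\sum_i n_i\le2N/R$ and $|S|\le3N/R$. There are therefore at most $\exp(CN\log R/R)$ possible pairs $(n,S)$. Each pair determines a symmetric matrix

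$$L=\big(D_{J(\mathbf1-qn)}-J\big)_{TT}.$$

On $T$ we have $a_i\le q$ and $s_i^2\le2q$. Moreover $\|a-qn\|\le q\sqrt N$ and $\|s\|\le\sqrt{qN}$.

The difference $H_{TT}-L$ is a sum of two matrices. One is $(J-D_{1-a}JD_{1-a}-D_sJD_s)_{TT}$, which has norm at most $4q$. The other is diagonal, with diagonal

$$\big[-a\,J(\mathbf1-a)-J(a-qn)+s\,Js\big]_T .$$

This vector has norm at most $4q\sqrt N$, so at most $\gamma N/4$ of its entries exceed $8q/\sqrt\gamma$ in modulus.

Restrict the subspace in (4) to vectors vanishing at these entries and on $S$. This leaves dimension at least $3\gamma N/4-|S|$, and on it $\|Lw\|\le C_2q\|w\|$, with $C_2$ independent of $R$. The spectral subspace of $L$ for $[-C_2q,C_2q]$ has at least this dimension.

Let $W$ consist of the vectors in that spectral subspace that are orthogonal to $\mathbf1_T$ and to all columns of $J_{TS}$. Then $W$ depends only on $J$ and $(n,S)$. For large $R$,

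$$\dim W\ge3\gamma N/4-2|S|-1\ge\gamma N/2.$$

On $T$ we have the identity

$$-\operatorname{Im}(\bar xh)=Ls_T-J_{TS}s_S+\big[a\,Js-s\,J(a-qn)\big]_T .$$

The bracket has norm at most $3q^{3/2}\sqrt N$. Projecting the approximate form of (2) onto $W$ gives

$$\|P_W\omega_T\|\le(C_2+4)q^{3/2}\sqrt N=(C_2+4)(Rc_1)^{3/2}\sigma\sqrt N.\tag{7}$$

For a fixed orthogonal projector $P$ of rank $k$, the Hanson–Wright inequality [14, Theorem 2.1] gives

$$\Pr\big(\|P\omega\|\le\sigma\sqrt k/2\big)\le2e^{-ck/M^4}.$$

Choose $R$ so large that the union bound over all $(n,S)$ with $\dim W\ge\gamma N/2$ is exponentially small. Then choose $c_1$ so that the right side of (7) is below $\frac12\sigma\sqrt{\gamma N/2}$. Outside the exceptional event, (7) is impossible. ∎

*Proof of Theorem 1.* Since $p\le\|\Xi\|^2\le\kappa N$, the conclusion of Lemma 2 holds for all patterns at once, except with exponentially small probability. By Lemma 1, fewer than $\beta N$ patterns then have a state with $1-m+u\le\delta$ and squared residual at most $\delta^3N$ in (2). This proves (a).

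For (b), it suffices to show that a solution with $1-m\le\delta$ for all large $t$ has such a small residual at arbitrarily late times. Let $\bar\omega$ be the mean of the $\omega_i$, and put

$$w=\omega-\bar\omega,\qquad v=\dot\phi-\bar\omega,\qquad E=-\tfrac12x^*Jx.$$

Then $v=w-\nabla E$ and $\sum_i\partial_iE=0$, so $\|v\|^2=w\cdot v-\dot E$.

Write $\bar\omega t+\psi(t)$ for the argument of $\sum_i\xi_ix_i$. Differentiating $\sum_i s_i=0$ gives $\dot\psi=\sum_i(1-a_i)v_i/(Nm)$, so $|\dot\psi|\le2\|v\|/\sqrt N$. Using $\sum_i w_i=0$ and (3),

$$\|v\|^2-\frac d{dt}(w\cdot s-E)=\sum_iw_ia_i(v_i-\dot\psi)\le\tfrac12\|v\|^2+C\sigma^2\delta N.$$

The function $w\cdot s-E$ is bounded. Hence long time averages of $\|v\|^2$ are at most $C\sigma^2\delta N$, which is less than $\delta^3N$ for $\sigma\le\sigma_0$. Finally, $v$ is exactly the residual in (2) with $\Omega=\bar\omega$. ∎

### B. A symmetric rule that attains the bound

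We apply the projection rule [9] to deliberately tilted patterns. Fix $0<\alpha<1/2$, let $A$ be the set of the first $\lceil(\alpha+\frac12)N\rceil$ neurons, and let $0<\varepsilon\le1/4$. Define

$$x_i^\mu=\begin{cases}\xi_i^\mu\cos\varepsilon+i\sin\varepsilon,&i\in A,\\ \xi_i^\mu,&i\notin A.\end{cases}$$

Let $J$ be the orthogonal projector onto the real span $V$ of $1_A,\operatorname{Re}x^1,\dots,\operatorname{Re}x^p$. Then $Jx^\mu=x^\mu$.

**Theorem 2.** *Fix $0<\alpha<1/2$ and $M$, and let $0<\sigma\le\sigma_0$. Store $p=\lfloor\alpha N\rfloor$ random patterns by this rule, with $\varepsilon=C_*\sigma^{1/3}$ for a suitable constant $C_*$. With probability at least $1-e^{-cN}$, the following hold for every $\mu$ and all frequencies with $|\omega_i|\le M\sigma$.*

*(a) There is a stationary state with $1-m+u\le C\sigma^{2/3}$ and $|G^c|\le C\sigma^{4/3}N$. Its matrix $H$ is nonnegative on vectors of zero sum.*

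*(b) The solution of (1) starting at $x^\mu$ has $1-m\le C\sigma^{2/3}$ for $0\le t\le c\sigma^{-2}$.*

*(c) If $\sigma\le cN^{-3/4}$, the state in (a) is fully locked with $u=0$, and the bound in (b) holds for all $t\ge0$.*

*Proof.* We first show that the tilt makes each memory rigid. The precise claim is that, for all $d\in V+iV$,

$$\|\operatorname{Re}d\|+\varepsilon\|d\|\le\frac C{\sqrt N}\Big(\|\operatorname{Re}(\bar x^\mu d)\|_1+\Big|\operatorname{Im}\sum_i\bar x_i^\mu d_i\Big|\Big).\tag{8}$$

We use the following theorem [15]. For fixed $\vartheta<1$, an $n\times k$ random sign matrix $\Gamma$ with $k\le\vartheta n$ satisfies $\|\Gamma y\|_1\ge cn\|y\|$ for all $y$, with probability at least $1-e^{-cn}$.

The sets $A_\pm=\{i\in A:\xi_i^\mu=\pm1\}$ each have at least $(\frac34\alpha+\frac18)N>\alpha N$ elements, except with exponentially small probability. On each set, apply the theorem to the $p$ columns $\mathbf1$ and $\xi^\nu$, $\nu\ne\mu$. The constant column is harmless, since multiplying rows by independent signs preserves $\ell^1$ norms. We take a union bound over $\mu$.

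Write $d=y_01_A+\sum_\nu y_\nu\operatorname{Re}x^\nu$ and $\rho=\|\operatorname{Re}(\bar x^\mu d)\|_1/N$. Suppose first that $y_\mu$ is real. On $A_\pm$, the vector $\operatorname{Re}(\bar x^\mu d)$ is a combination of $\xi^\nu$ ($\nu\ne\mu$) and $\mathbf1$, with respective coefficients

$$\cos\varepsilon\,(\sin\varepsilon\operatorname{Im}y_\nu\pm\cos\varepsilon\operatorname{Re}y_\nu),\qquad y_\mu\cos^2\varepsilon+\sin\varepsilon\operatorname{Im}y_0\pm\cos\varepsilon\operatorname{Re}y_0.$$

For either sign this coefficient vector has norm at most $C\rho$. Subtracting the two bounds the vector $(\operatorname{Re}y_\nu)_{\nu\ne\mu}$, including $\nu=0$, by $C\rho$.

Outside $A$,

$$\operatorname{Re}(\bar x^\mu d)=y_\mu+\xi^\mu\sum_{\nu\ne0,\mu}(\operatorname{Re}y_\nu)\xi^\nu .$$

Since $|A^c|\ge cN$ and $\|\Xi\|\le C\sqrt N$, it follows that $|y_\mu|\le C\rho$. Adding the two coefficient vectors now gives $\varepsilon\|\operatorname{Im}y\|\le C\rho$. This proves (8), without its last term, when $y_\mu$ is real.

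In general write $d=d'+itx^\mu$ with $t=\operatorname{Im}y_\mu$. The previous case applies to $d'$ with the same $\rho$. Also $\|\operatorname{Re}(ix^\mu)\|\le\varepsilon\sqrt N$ and $N|t|\le|\operatorname{Im}\sum_i\bar x_i^\mu d_i|+\sqrt N\|d'\|$. This proves (8).

Next we construct an energy barrier, in the spirit of Newman [16]. Write $x=x^\mu e^{i\eta}$ with $\eta_i\in(-\pi,\pi]$, and put

$$r=\|x-x^\mu\|/\sqrt N,\qquad E=\tfrac12\|(1-J)x\|^2,\qquad S=\{i:|\eta_i|>1\}.$$

Equation (1) reads $\dot\phi=\omega-\nabla E$. Fix a smooth $2\pi$-periodic function $g$ with $g(\eta)=\eta$ on $[-1,1]$. We remove the global rotation by working on

$$\mathcal B=\Big\{\eta:\sum_ig(\eta_i)=0,\ r\le c_2\varepsilon\Big\}.$$

Apply (8) to $d=Jx-x^\mu=J(x-x^\mu)$. The identity $2\operatorname{Re}(\bar x^\mu d)=|Jx|^2-|x|^2-|d|^2$ bounds the $\ell^1$ term by $C(\sqrt{NE}+Nr^2)$. On $\mathcal B$ the last term equals $|\sum_i(\sin\eta_i-g(\eta_i))|\le CNr^2$. Therefore

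$$\|\operatorname{Re}(x-x^\mu)\|+\varepsilon r\sqrt N\le C\big(\sqrt E+r^2\sqrt N\big).$$

For small $c_2$ the term in $r^2$ is absorbed on the left. Each $i\in S$ has $|\operatorname{Re}(x_i-x_i^\mu)|\ge\cos\frac14-\cos\frac34$. Thus, on $\mathcal B$,

$$E\ge c\varepsilon^2r^2N,\qquad|S|\le CE.\tag{9}$$

Also $|S|\le Cr^2N\le C\varepsilon^2N$ on $\mathcal B$. For small $\sigma$ this gives $\sum_i g'(\eta_i)\ge N/2$. It also gives $1-m\le C\varepsilon^2$, whether or not the neurons in $S$ are counted.

Define $U=E-\sum_i\omega_ig(\eta_i)$, so that $U(0)=0$. On $\mathcal B$ we have $|U-E|\le U_*:=C_3\sigma\varepsilon N$. By (9), a large enough $C_*$ makes $U\ge U_*$ on the boundary $r=c_2\varepsilon$. Furthermore,

$$|S|\le CU_*\le C\sigma^{4/3}N\qquad\text{wherever }U\le U_*.\tag{10}$$

For (a), minimize $U$ over $\mathcal B$. The minimizer is not on the boundary, so for a Lagrange multiplier $\Omega$,

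$$\partial_iE=(\omega_i-\Omega)g'(\eta_i).$$

Summing over $i$ gives $|\Omega|\le C\sigma$. With $G=S^c$ we obtain (2). The second order condition is

$$v^T(\nabla^2E)v\ge\sum_i(\omega_i-\Omega)g''(\eta_i)v_i^2\qquad\text{whenever }\sum_ig'(\eta_i)v_i=0.$$

Hence $H=(\nabla^2E)_{GG}$ is nonnegative on vectors of zero sum.

Any $v$ satisfies the constraint after subtracting a multiple of $\mathbf1$ of norm at most $C\|v\|$. Since $(\nabla^2E)\mathbf1=0$, this gives $\nabla^2E\succeq-C\sigma$. In particular $\Lambda_i\ge J_{ii}-C\sigma\ge-1$ for all $i$, as required of a state. As $H$ has at most one negative eigenvalue, $u\le C\sigma/N$. Together with (10), this proves (a).

For (b), follow the solution in a frame rotating at the speed $\Omega(t)$ that keeps $\sum_i g(\eta_i)=0$. This speed is well defined on $\mathcal B$. The velocity $v=\dot\eta=\omega-\Omega-\nabla E$ satisfies $\sum_i g'(\eta_i)v_i=0$. Hence

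$$N(\bar\omega-\Omega)=\sum_i(1-g'(\eta_i))v_i,\qquad|\Omega|\le M\sigma+C\sqrt{|S|}\,\|v\|/N.$$

It follows that

$$\dot U=-\|v\|^2+\sum_i(\omega_i-\Omega)(1-g'(\eta_i))v_i\le-\tfrac12\|v\|^2+C\sigma\sqrt{|S|}\,\|v\|\le C\sigma^2|S|.$$

By (10), $U$ needs time at least $c\sigma^{-2}$ to reach $U_*$. Until then the solution stays in $\mathcal B$.

In case (c), (10) forces $S=\emptyset$. Then $U$ never increases, and the solution stays in $\mathcal B$ forever. The minimizer is fully locked and has $H\mathbf1=0$, so $u=0$. ∎

### C. Nonsymmetric couplings

Give each pattern an independent random partner $\zeta^\mu\in\{\pm1\}^N$. Let $B$ be the $N\times2p$ matrix with columns $\xi^1,\zeta^1,\dots,\xi^p,\zeta^p$. Let $Q$ be block diagonal with $p$ copies of $Q_0$, and define

$$J=\tfrac13BQ(B^TB)^{-1}B^T,\qquad Q_0=\begin{pmatrix}1&-2\\ 1/2&-1\end{pmatrix}.\tag{11}$$

The field of a pattern is proportional to $\xi^\mu+\zeta^\mu/2$, so it has the correct signs. Since $Q_0^2=0$, the coupling matrix is nilpotent.

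**Theorem 3.** *There is an absolute constant $\alpha_0>0$ with the following property. Fix $M$, and let $0\le\sigma\le c/\sqrt{\log N}$. Store $p\le\alpha_0N$ random patterns by (11). With probability tending to one, $\|J\|\le1$ and every pattern has a fully locked state with $1-m\le C\sigma^2$. Apart from a simple zero due to rotation, all eigenvalues of its Jacobian have real part at most $-1/12$.*

*Proof.* We drop the factor $\frac13$, which only rescales time and frequencies. Fix $\mu$ and multiply the rows of $B$ by signs so that $\xi^\mu=\mathbf1$. Write $\tau=\zeta^\mu$ and $\lambda=J\mathbf1=\mathbf1+\tau/2$.

Consider the matrix with the $4p-2$ columns

$$\mathbf1,\ \tau,\qquad\xi^\nu,\ \zeta^\nu,\ \tau\xi^\nu,\ \tau\zeta^\nu\quad(\nu\ne\mu).$$

Its rows are independent, isotropic and uniformly subgaussian. By the covariance estimate [13, Theorem 4.6.1], its Gram matrix divided by $N$ is within $C\sqrt{\alpha_0}$ of the identity, except with exponentially small probability. The same then holds with any one row deleted. Since $\|Q_0\|=5/2$, we have $\|J\|\le3$ for small $\alpha_0$.

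The Jacobian at the exact pattern is $J-D_\lambda$. It preserves the span of these columns, and on the orthogonal complement it equals $-D_\lambda$. Up to an error $C\sqrt{\alpha_0}$ in norm, it is therefore orthogonally similar to a direct sum of scalars $-\frac12$ and $-\frac32$, one copy of the first block below, and $p-1$ copies of the second:

$$\begin{pmatrix}0&-5/2\\0&-2\end{pmatrix},\qquad\begin{pmatrix}Q_0-I&-I/2\\-I/2&-I\end{pmatrix}.$$

The second block has characteristic polynomial $((z+1)^2-\frac14)^2$. The resolvent of the direct sum is thus uniformly bounded on the line $\operatorname{Re}z=-\frac14$. Every matrix within a small absolute distance of $J-D_\lambda$ consequently has exactly one eigenvalue to the right of this line, counted with multiplicity. For the Jacobian of a locked state, that eigenvalue must be zero.

It remains to find a locked state whose phases and fields are uniformly close to those of the pattern. Let $b_i$ be row $i$ of $B$. Our unknown is $Z=(y,\Omega)\in\mathbb C^{2p}\times\mathbb R$, with the coordinate of $y$ belonging to $\xi^\mu$ required to be real. Put $k_i=b_i\cdot Qy$ and $h_i=\lambda_i+k_i$. Equation (2) is solved by

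$$x_i=\frac{h_i}{|h_i|}\exp\Big(i\arcsin\frac{\omega_i-\Omega}{|h_i|}\Big)=1+i\,\frac{\operatorname{Im}k_i+\omega_i-\Omega}{\lambda_i}+F_i(k_i,\omega_i-\Omega).$$

On a ball of small radius $\rho$, the remainder $F_i$ is $C\rho$-Lipschitz and vanishes at the origin. Extend it outside the ball by composing with the nearest point projection, and use the last expression to define $x_i$ everywhere. The consistency condition $h=Jx$ follows from

$$\Psi(Z):=\frac1N\sum_ib_i\,(x_i-1-b_i\cdot y)=0.$$

Since $1/\lambda_i=\frac43(1-\tau_i/2)$, the Gram estimate shows that the linear part of $\Psi$ is within $C\sqrt{\alpha_0}$ of a block diagonal map. Its blocks are $-I$ on $\operatorname{Re}y$, the matrix $\frac43Q_0-I$ on the imaginary part of each pair $\nu\ne\mu$, and

$$\begin{pmatrix}-2&-4/3\\-1&2/3\end{pmatrix}$$

on the remaining imaginary coordinate and $\Omega$. All these blocks are invertible.

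For small $\alpha_0$ and $\rho$, the contraction principle therefore gives a unique zero $Z$, and

$$\|Z-Z'\|\le C\|\Psi(Z')\|\qquad\text{for every }Z'.\tag{12}$$

Taking $Z'=0$ gives $\|Z\|\le C\sigma$.

To show that the extension of $F_i$ is never used, we apply the leave-one-out method (see, e.g., [17]). Let $Z^{(i)}$ be the zero of $\Psi$ with term $i$ omitted. Set it to zero if the Gram estimate for the remaining rows fails. Then $Z^{(i)}$ is independent of $b_i$ and has norm at most $C\sigma$. By Hoeffding's inequality,

$$|b_i\cdot y^{(i)}|+|b_i\cdot Qy^{(i)}|\le C\sigma\sqrt{\log N}$$

with probability at least $1-N^{-3}$. Hence $\|\Psi(Z^{(i)})\|\le C\sigma\sqrt{p\log N}/N$. Using (12) and $\|b_i\|=\sqrt{2p}$, we conclude that $|k_i|\le C\sigma\sqrt{\log N}$.

A union bound covers all $i$ and $\mu$. When $\sigma\sqrt{\log N}$ is small, all arguments of the $F_i$ lie in the ball, so $x$ is a true locked state. Its Jacobian is within $C\sigma\sqrt{\log N}$ of $J-D_\lambda$. Finally, $1-m\le\|x-\mathbf1\|^2/(2N)\le C\sigma^2$. ∎

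The order $\sigma^2$ cannot be improved by any $J$ with $\|J\|\le1$. Indeed, (2) and (3) give $\sum_G|\omega_i-\Omega|\le4N\sqrt{1-m}$. On the other hand, $\sum_j|\omega_{2j}-\omega_{2j-1}|\ge c\sigma N$ with high probability, and pairs meeting $G^c$ contribute at most $2M\sigma(1-m)N$ to this sum. Together these give $1-m\ge c\sigma^2$ for $\sigma\le1$.

If no uniform relaxation rate is demanded, exact storage extends to loading rate one.

**Theorem 4.** *Let the frequencies be identical, and suppose that $\Xi$ has rank $p$ after deletion of any one row. Then there is a real $J$, in general nonsymmetric, for which every pattern is an exponentially stable state of (1) modulo rotation.*

The hypothesis holds with high probability for $N-1$ random patterns, because a square random sign matrix is singular with exponentially small probability [18].

*Proof.* Take $J_{ii}=0$. Every binary state is stationary, and at $\xi^\mu$ the matrix $H$ is similar to $D_{\xi^\mu(J\xi^\mu)}-J$. Its $k$th leading principal minor $\Delta_k^\mu$ is a linear form in row $k$ of $J$, with coefficients polynomial in the earlier rows.

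Let $k<N$. If every earlier row equals $(0,\dots,0,1)$, then $\Delta_k^\mu=\pm\sum_{j\ne k}J_{kj}\xi_j^\mu$, and these $p$ forms are independent by hypothesis. They are therefore independent for a dense set of earlier rows.

Suppose inductively that all earlier minors are positive. A small perturbation of the earlier rows keeps them positive and makes the forms independent. We can then choose row $k$ so that $\Delta_k^\mu=1$ for every $\mu$. Set row $N$ to zero.

Following Fisher and Fuller [19], multiply row $k$ by $t^k$. The sum of the principal minors of order $k$ becomes $t^{k(k+1)/2}(\Delta_k^\mu+O(t))$. As $t\to0$, the eigenvalues are therefore $0$ and $t^k(\Delta_k^\mu/\Delta_{k-1}^\mu+o(1))$ for $1\le k<N$, where $\Delta_0^\mu=1$. One small $t>0$ serves all patterns. ∎

## III. Summary and Discussions

We have determined how far the retrieval error of the model in [1] can be reduced by changing its learning rule. *At extensive load and small $\sigma$, the best exponent for symmetric couplings chosen independently of the frequencies is $2/3$.* Equivalently, stable retrieval with overlap $m$ tolerates a frequency spread of order $(1-m)^{3/2}$ at most. The loading rate can be raised to any value below $1/2$ without changing this exponent.

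*The restriction comes from the symmetry of the couplings.* At small load and for $\sigma\le c/\sqrt{\log N}$, a nonsymmetric rule recovers the error $\sigma^2$ of a single oscillator. For identical frequencies, nonsymmetric couplings store $N-1$ random patterns exactly, with no second harmonic.

These statements have limits. For motion that never locks, Theorem 1(b) bounds the error plus the instantaneous instability, not the error alone. At fixed $\sigma$ and $N\to\infty$, the state in Theorem 2(a) holds a fraction $O(\sigma^{4/3})$ of the outputs frozen, and the true dynamics is controlled only up to times of order $\sigma^{-2}$. The error is measured by the overlap, as in [1], so a readout that rounds each phase may do better. We have not proved that the basins of attraction have size of order one.

It remains open whether symmetric rules can attain the exponent $2/3$ above loading rate $1/2$, and how much they gain when the individual frequencies are known during learning.
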